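# Well-Posedness of Monotone Inverse Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let $X$ be a real Banach space, let $\Omega\subset X^*$ be nonempty, convex and weak\* closed, and let $f:X\to X^*$ be monotone and hemicontinuous. We consider the problem of finding $\bar x\in X$ with
$$f(\bar x)\in\Omega,\qquad \langle z-f(\bar x),\bar x\rangle\ge 0,\quad\forall z\in\Omega .$$
Hu and Fang proved that, in finite dimensions, this problem is well-posed whenever it has exactly one solution. We show that their theorem holds in every Banach space if $\Omega$ is asymptotically smooth, and that in this case both $\Omega$ and $f$ may be perturbed. When $X$ is separable or reflexive, the theorem holds for all such $f$ if and only if $\Omega$ is asymptotically smooth or an affine subspace. When $X$ is reflexive, it holds for all such $\Omega$ if and only if $f$ satisfies Browder's condition (S) wherever it is radially injective.

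*Keywords:* Inverse variational inequality, well-posedness, monotone mapping, asymptotic smoothness, condition (S)

*2020 Mathematics Subject Classification:* 49J40, 49K40, 47H05, 46B20

## 1. Introduction and Preliminaries

In all that follows, $X$ is a real Banach space, $B$ is the closed unit ball of $X^*$, the set $\Omega\subset X^*$ is nonempty, convex and weak\* closed, and $f:X\to X^*$. The inverse variational inequality $IVI(\Omega,f)$ asks for $\bar x\in X$ such that
$$f(\bar x)\in\Omega,\qquad \langle z-f(\bar x),\bar x\rangle\ge 0,\quad\forall z\in\Omega .$$
Its solution set is denoted by $\operatorname{Sol}(\Omega,f)$.

The study of well-posed variational inequalities goes back to Lucchetti and Patrone [11]. Hu and Fang [8, Theorem 3.1] proved that, for $X=R^P$ and $f$ monotone and hemicontinuous, $IVI(\Omega,f)$ is well-posed if and only if it is uniquely solvable. In [9] they obtained a counterpart for Levitin–Polyak well-posedness by perturbations. Fang, Huang and Yao [7] studied mixed variational inequalities in Banach spaces, and Ceng, Gupta and Wen [5] studied variational-hemivariational inequalities. As far as we know, the results in this line that deduce norm convergence from uniqueness and plain monotonicity are finite-dimensional. In infinite dimensions one usually assumes more about the mapping, such as strong monotonicity or the condition (S) of Browder [4].

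Some assumption is needed. Let $\Omega$ be the nonnegative cone of $\ell_2$ and let $f(x)=(x_k/k)_k$. Then $0$ is the only solution, but the $n$-th unit vector solves the problem up to an error $1/n$.

In this paper we find the exact assumption on the set, and separately the exact assumption on the mapping. For monotone hemicontinuous $f$, we prove the following.

* In any Banach space, uniqueness implies well-posedness, even under perturbations of the data, provided that $\Omega$ is asymptotically smooth at $f(\bar x)$ (Theorem 3.2). This condition is automatic in $R^P$, so [8, Theorem 3.1] is a special case. It also holds for the balls of Hilbert spaces and of $L^p$, $1<p<\infty$.
* If $X$ is separable or reflexive, the only other sets for which uniqueness implies well-posedness for every $f$ are affine subspaces. For Levitin–Polyak well-posedness this exception disappears (Theorem 4.2).
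* If $X$ is reflexive, we characterize the mappings for which uniqueness implies well-posedness for every $\Omega$ (Theorem 4.3).

We write $\rightharpoonup$ for weak convergence, $d(\cdot,A)$ for the distance to $A$, and $e(A,A')=\sup_{a\in A}d(a,A')$, with $e(\emptyset,A')=0$.

**Definition 1.1** (cf. [8, 9]). Let $\alpha\ge0$. A sequence $\{x_n\}\subset X$ is *$\alpha$-approximating* iff, for some positive $\epsilon_n\to0$,
$$f(x_n)\in\Omega,\qquad \langle f(x_n)-z,x_n\rangle\le\frac\alpha2\|f(x_n)-z\|^2+\epsilon_n,\quad\forall z\in\Omega .$$
For $\alpha=0$ it is called *approximating*. It is *LP approximating* (Levitin–Polyak) iff the inequality holds with $\alpha=0$ and the requirement $f(x_n)\in\Omega$ is relaxed to $d(f(x_n),\Omega)\le\epsilon_n$.

**Definition 1.2.** The mapping $f$ is *monotone* iff $\langle f(x)-f(v),x-v\rangle\ge0$ for all $x,v$. It is *hemicontinuous* iff $t\mapsto\langle f(x+tv),v\rangle$ is continuous at $0_+$ for all $x,v$. It *satisfies (S) at $x$* iff
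$$x_n\rightharpoonup x,\quad\langle f(x_n)-f(x),x_n-x\rangle\to0\quad\Longrightarrow\quad x_n\to x .$$
It is *radially injective at $x$* iff $f(tx)=f(x)$ with $t\ge0$ implies $tx=x$. The last property always holds at $x=0$.

**Definition 1.3.** We write $(\Omega_n,f_n)\to(\Omega,f)$ iff the sets $\Omega_n\subset X^*$ are nonempty, convex and weak\* closed, the mappings $f_n:X\to X^*$ are monotone, and for every $R>0$,
$$\sup_{\|x\|\le R}\|f_n(x)-f(x)\|\to0,\qquad e(\Omega\cap RB,\Omega_n)\to0,\qquad e(\Omega_n\cap RB,\Omega)\to0 .$$
For the sets, this is the convergence of Attouch and Wets [2]. A sequence $\{x_n\}$ is *perturbed approximating* iff there exist $(\Omega_n,f_n)\to(\Omega,f)$, $\eta_n\in\Omega_n$ and positive $\epsilon_n\to0$ such that
$$\|f_n(x_n)-\eta_n\|\le\epsilon_n,\qquad\langle\eta_n-z,x_n\rangle\le\epsilon_n\big(1+\|x_n\|+\|\eta_n-z\|\big),\quad\forall z\in\Omega_n. \tag{1}$$

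**Definition 1.4.** $IVI(\Omega,f)$ is *well-posed* iff it has exactly one solution and all approximating sequences converge to it in norm. It is *well-posed in the generalized sense* iff it is solvable and each approximating sequence has a subsequence converging in norm to a solution. Using $\alpha$-approximating, LP approximating or perturbed approximating sequences instead, we obtain *$\alpha$-well-posed*, *LP well-posed* and *stably well-posed* problems, respectively.

**Definition 1.5.** The set $\Omega$ is *asymptotically smooth at $y\in\Omega$* iff for each $\theta>0$ there exist $r>0$ and a finite-dimensional subspace $E\subset X$ such that
$$d(y+h,\Omega)\le\theta\|h\|,\qquad\forall h\in E^\perp\cap rB .$$
Here $E^\perp\subset X^*$ is the annihilator of $E$. The set is *asymptotically smooth* iff this holds at each of its points.

This definition is modelled on Milman's asymptotic moduli of a norm [12]. None of the above notions changes under an equivalent renorming of $X$. The first lemma shows that stable well-posedness implies the other kinds.

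**Lemma 1.6.** *Let $f$ be monotone. Then all $\alpha$-approximating sequences and all LP approximating sequences are perturbed approximating.*

**Proof.** Take $(\Omega_n,f_n)=(\Omega,f)$. For an LP approximating sequence, (1) holds with $\eta_n$ a nearest point to $f(x_n)$ in $\Omega$, which exists by weak\* compactness.

For an $\alpha$-approximating sequence, let $\eta_n=f(x_n)$. Given $z\in\Omega\setminus\{\eta_n\}$, use the test point $\eta_n+t(z-\eta_n)$ with $t=\min\{1,\sqrt{\epsilon_n}/\|\eta_n-z\|\}$. This gives $t\langle\eta_n-z,x_n\rangle\le(1+\alpha/2)\epsilon_n$, and hence
$$\langle\eta_n-z,x_n\rangle\le(1+\alpha/2)\big(\epsilon_n+\sqrt{\epsilon_n}\,\|\eta_n-z\|\big).\qquad\square$$

For $y\in\Omega$ and $x\in X$ put
$$g_y(x)=\sup_{z\in\Omega}\langle y-z,x\rangle,\qquad\gamma_y(x)=\sup_{z\in\Omega\cap(y+B)}\langle y-z,x\rangle .$$
The function $g_y:X\to[0,\infty]$ is sublinear and weakly lower semicontinuous. By the separation theorem,
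$$\Omega=\{z\in X^*:\langle y-z,x\rangle\le g_y(x),\ \forall x\in X\}. \tag{2}$$
Moreover,
$$\gamma_y(x)=\inf_{v\in X}\{g_y(v)+\|x-v\|\}. \tag{3}$$
Indeed, the right side of (3) is a continuous sublinear function, so it is the supremum of the functionals $\xi\in X^*$ that it dominates. These are the $\xi\in B$ with $\xi\le g_y$, that is, with $y-\xi\in\Omega$.

Subtracting $y$ from both $\Omega$ and $f$ does not change the problem. We shall often use this to assume $y=0$.

**Lemma 1.7.** *Let $f$ be monotone, let $\bar x,x\in\operatorname{Sol}(\Omega,f)$ and let $y=f(\bar x)$. Then*
$$\langle f(x)-y,x-\bar x\rangle=\langle f(x)-y,\bar x\rangle=g_y(x)=0 .$$

**Proof.** The three quantities are nonnegative, and their sum is $\sup_{z\in\Omega}\langle f(x)-z,x\rangle=0$. $\square$

The next lemma is Minty's classical device; compare [8, (9)–(12)].

**Lemma 1.8.** *Let $f$ be monotone and hemicontinuous.*

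(a) *Let $y\in\Omega$. A point $w$ solves $IVI(\Omega,f)$ if*
$$\langle f(x)-y,w-x\rangle+g_y(w)\le g_y(x),\qquad\forall x\in X .$$

(b) *If $a_n\rightharpoonup a$, $f(a_n)\rightharpoonup b$ and $\langle f(a_n),a_n\rangle\to\langle b,a\rangle$, then $f(a)=b$.*

**Proof.** (a) Assume $y=0$ and write $g=g_0$. The choice $x=0$ shows that $g(w)<\infty$. Take $x=w+t(v-w)$, use the convexity of $g$, divide by $t$ and let $t\to0_+$. We get
$$g(w)+\langle f(w),w\rangle\le g(v)+\langle f(w),v\rangle,\qquad\forall v\in X .$$
The right side is positively homogeneous in $v$ and bounded below, hence nonnegative. Thus $f(w)\in\Omega$ by (2). The choice $v=0$ now shows that $w$ is a solution.

(b) Passing to the limit in $\langle f(x)-f(a_n),a_n-x\rangle\le0$ gives $\langle f(x)-b,a-x\rangle\le0$. Apply (a) with $\Omega=\{b\}$. $\square$

We shall use the following known facts.

**(F1)** A monotone mapping $f:X\to X^*$ is locally bounded [14]. If $\|f\|\le M$ on the closed ball with center $\bar x$ and radius $r$, then monotonicity between $x$ and the points of this ball gives
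$$r\|f(x)\|\le\langle f(x),x-\bar x\rangle+M(\|x-\bar x\|+r),\qquad\forall x\in X. \tag{4}$$
Local boundedness and the argument of Lemma 1.8(b) also show that a monotone hemicontinuous $f$ is norm-to-weak\* continuous. So the usual definitions of hemicontinuity agree here.

**(F2)** A separable or reflexive Banach space has an equivalent norm whose dual norm is strictly convex [6]. For such a norm and a nonempty closed convex set $D$, the continuous convex function $\frac12d(\cdot,D)^2$ is Gâteaux differentiable. Indeed, its conjugate $\xi\mapsto\frac12\|\xi\|^2+\sup_D\xi$ is strictly convex on its domain, so its subdifferentials are singletons. For $D=\{0\}$ the derivative is the duality mapping $J$ of this norm. It is monotone and hemicontinuous, with $\langle Jx,x\rangle=\|x\|^2$ and $\|Jx\|=\|x\|$.

**(F3)** (Kadec–Pełczyński; see [1, Theorem 1.5.6].) Let $A\subset X$ be bounded, with $0$ outside its norm closure. Then $A$ contains a basic sequence, unless its weak closure is weakly compact and omits $0$.

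**(F4)** (Browder [3].) Let $X$ be reflexive. Let $T:X\to X^*$ be monotone and hemicontinuous, with $\langle Tx,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. Let $g:X\to[0,\infty]$ be convex and lower semicontinuous, with $g(0)=0$. Then some $w\in X$ satisfies $\langle Tw,w-x\rangle+g(w)\le g(x)$ for all $x\in X$.

**Lemma 1.9.** *Let $X$ be reflexive and let $f$ be monotone and hemicontinuous. Then $IVI(\Omega,f+\lambda J)$ is solvable for every $\lambda>0$. If the solutions of these problems lie in one bounded set for all small $\lambda$, then $IVI(\Omega,f)$ is solvable.*

**Proof.** Assume $0\in\Omega$. By (F4) and monotonicity, there exists $x_\lambda$ with
$$\langle f(x)+\lambda Jx,x_\lambda-x\rangle+g_0(x_\lambda)\le g_0(x),\qquad\forall x\in X .$$
By Lemma 1.8(a), $x_\lambda$ solves $IVI(\Omega,f+\lambda J)$. Under the boundedness assumption, $x_\lambda$ converges weakly along some sequence $\lambda\to0$. The limit satisfies the same inequality with $\lambda=0$, so it solves $IVI(\Omega,f)$. $\square$

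## 2. Metric Characterizations

In this section asymptotic smoothness is described through the sets
$$N_y(\epsilon)=\{x\in X:\|x\|\le1,\ g_y(x)\le\epsilon\},\qquad\epsilon>0 .$$
Let $\mu(A)$ be the Kuratowski measure of noncompactness, the infimum of all $\delta>0$ such that finitely many sets of diameter less than $\delta$ cover $A$. The following theorem is a pointwise form, for convex sets, of the familiar duality between near smoothness and near convexity of norms (see e.g. [13]).

**Theorem 2.1.** *For $y\in\Omega$ the following are equivalent:*

(a) *$\Omega$ is asymptotically smooth at $y$;*

(b) *$\mu(N_y(\epsilon))\to0$ as $\epsilon\to0$;*

(c) *every bounded sequence $\{u_n\}$ with $g_y(u_n)\to0$ has a norm convergent subsequence;*

(d) *every bounded sequence $\{u_n\}$ with $\gamma_y(u_n)\to0$ has a norm convergent subsequence.*

**Proof.** (a)⇒(b). Given $\theta>0$, take $r$ and $E$ from Definition 1.5. Let $x\in N_y(\epsilon)$ and $h\in E^\perp\cap rB$. There is $z\in\Omega$ with $\|y-h-z\|\le\theta r$, so
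$$\langle h,x\rangle\le\langle y-z,x\rangle+\theta r\le\epsilon+\theta r .$$
Taking the supremum over $h$ gives $d(x,E)\le\theta+\epsilon/r$. Bounded subsets of $E$ are totally bounded, so $\mu(N_y(\epsilon))\le2(\theta+\epsilon/r)$. Let $\epsilon\to0$ and then $\theta\to0$.

(b)⇒(c). After scaling, $\|u_n\|\le1$. Each $N_y(\epsilon)$ contains all but finitely many terms. Hence the set of terms is totally bounded.

(c)⇒(a). Let $0<\theta\le1$. There exist $r>0$ and a finite-dimensional subspace $E$ such that $d(\cdot,E)\le\theta$ on $N_y(r)$. Otherwise we could choose $u_n\in N_y(1/n)$ at distance more than $\theta$ from the span of $u_1,\dots,u_{n-1}$, contrary to (c). By homogeneity,
$$d(x,E)\le\theta\big(\|x\|+g_y(x)/r\big),\qquad\forall x\in X .$$
For $h\in E^\perp\cap rB$ this yields
$$\langle-h,x\rangle\le\|h\|\,d(x,E)\le g_y(x)+\theta\|h\|\|x\|,\qquad\forall x\in X .$$
Applying (2) to the weak\* closed convex set $\Omega+\theta\|h\|B$, we see that this set contains $y+h$.

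Finally, (c) and (d) are equivalent by (3) and the inequality $\gamma_y\le g_y$. $\square$

**Example 2.2.** (i) If $\dim X<\infty$, every $\Omega$ is asymptotically smooth: take $E=X$.

(ii) Let $X$ be reflexive and let $\psi_1,\dots,\psi_m:X^*\to R$ be convex and Fréchet differentiable. Put $\psi=\max_i\psi_i$, and suppose that $\psi(z_0)<0$ for some $z_0$. Then $\Omega=\{\psi\le0\}$ is asymptotically smooth.

To see this, fix $y\in\Omega$ and let $E$ be spanned by the derivatives $\psi_i'(y)\in X$. For $h\in E^\perp$, the number $t=\max\{\psi(y+h),0\}/|\psi(z_0)|$ is $o(\|h\|)$. For small $h$, convexity gives $(1-t)(y+h)+tz_0\in\Omega$. Hence $d(y+h,\Omega)=o(\|h\|)$.

(iii) The nonnegative cone of $\ell_2$ is asymptotically smooth at none of its points, since the unit vectors $e_n$ satisfy $g_y(e_n)=y_n\to0$.

## 3. Conditions for Well-Posedness

Following Hu and Fang [8], we pull an approximating sequence back along the segments joining it to a solution. The compactness that they obtain from finite dimension will come from parts (a) and (b) of the next lemma.

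**Lemma 3.1.** *Let $f$ be monotone and hemicontinuous, let $\bar x\in\operatorname{Sol}(\Omega,f)$ and let $y=f(\bar x)$. Let $\{x_n\}$ be perturbed approximating, and let $t_n\in[0,1]$ be such that the points $w_n=\bar x+t_n(x_n-\bar x)$ form a bounded sequence. Then:*

(a) *$\gamma_y(w_n)\to0$;*

(b) *$\langle f(w_n)-y,w_n-\bar x\rangle\to0$;*

(c) *the limit of any weakly convergent subsequence of $\{w_n\}$ is a solution.*

**Proof.** Translate all the data so that $y=0$, and write $g=g_0$. Then $g(\bar x)=0$. Let $\Omega_n,f_n,\eta_n$ be as in (1), and put $\rho_n=1+\|x_n\|$. The notation $a_n\le o(b_n)$ means $\limsup a_n/b_n\le0$.

Each $z\in\Omega\cap RB$ lies within $e(\Omega\cap RB,\Omega_n)$ of a point of $\Omega_n$. Inserting that point in (1), we obtain, for every $R>0$,
$$\sup_{z\in\Omega\cap RB}\langle\eta_n-z,x_n\rangle\le o(\rho_n+\|\eta_n\|). \tag{5}$$

Next fix $x$ with $g(x)<\infty$, and fix $R>0$. Choose $c_n\in\Omega_n$ with $c_n\to0$ and put $s_n=R/(R+\|\eta_n\|)$. The points $(1-s_n)c_n+s_n\eta_n\in\Omega_n$ are bounded, so $d(s_n\eta_n,\Omega)\to0$. Therefore
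$$-\langle\eta_n,x\rangle\le\big(g(x)+o(1)\big)\big(1+\|\eta_n\|/R\big).$$
Since $R$ is arbitrary,
$$-\langle\eta_n,x\rangle-g(x)\le o(1+\|\eta_n\|). \tag{6}$$

Add (5) for $z=0$ to (6) for $x=\bar x$, and use $\|f_n(x_n)-\eta_n\|\to0$. This gives
$$\langle f_n(x_n),x_n-\bar x\rangle\le o(\rho_n+\|\eta_n\|). \tag{7}$$
For large $n$ the mappings $f_n$ are uniformly bounded on a fixed ball about $\bar x$, of radius $r$ say. Applying (4) to $f_n$ and using (7), we get $r\|\eta_n\|\le o(\rho_n+\|\eta_n\|)+O(\rho_n)$. Hence $\|\eta_n\|=O(\rho_n)$, and the right sides of (5)–(7) may all be replaced by $o(\rho_n)$.

For $z\in\Omega$ and $x$ with $g(x)<\infty$, consider the continuous affine function
$$L_{x,z}(w)=\langle f(x),w-x\rangle-\langle z,w\rangle-g(x).$$
We have $L_{x,z}(\bar x)\le0$, because each of its three terms is nonpositive. Since $f_n$ is monotone and $f_n(x)\to f(x)$,
$$\langle f(x),x_n-x\rangle\le\langle\eta_n,x_n-x\rangle+o(\rho_n).$$
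Together with (5) and (6), this shows that $\sup_{z\in\Omega\cap RB}L_{x,z}(x_n)\le o(\rho_n)$. The sequence $\{t_n\rho_n\}$ is bounded because $\{w_n\}$ is. Since $L_{x,z}(w_n)\le t_nL_{x,z}(x_n)$, we conclude that
$$\limsup_{n\to\infty}\ \sup_{z\in\Omega\cap RB}L_{x,z}(w_n)\le0. \tag{8}$$

For $x=\bar x$ and $R=1$, (8) is assertion (a). If $w$ is a weak subsequential limit of $\{w_n\}$, then (8) gives $L_{x,z}(w)\le0$ for all $z\in\Omega$ and all $x$ with $g(x)<\infty$. So (c) follows from Lemma 1.8(a).

Finally, $f_n(w_n)-f(w_n)\to0$, and $f_n$ is monotone along the segment from $\bar x$ to $x_n$. Thus
$$0\le\langle f(w_n),w_n-\bar x\rangle=t_n\langle f_n(w_n),x_n-\bar x\rangle+o(1)\le t_n\langle f_n(x_n),x_n-\bar x\rangle+o(1).$$
By (7), this proves (b). $\square$

**Theorem 3.2.** *Let $X$ be a Banach space, let $f$ be monotone and hemicontinuous, and let $\bar x\in\operatorname{Sol}(\Omega,f)$. Assume one of the following:*

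(i) *$\Omega$ is asymptotically smooth at $f(\bar x)$;*

(ii) *$X$ is reflexive and $f$ satisfies (S) at every solution.*

*Then $IVI(\Omega,f)$ is stably well-posed in the generalized sense if and only if $\operatorname{Sol}(\Omega,f)$ is bounded. Moreover, uniqueness of the solution is equivalent to each of well-posedness, $\alpha$-well-posedness for any $\alpha\ge0$, LP well-posedness and stable well-posedness.*

**Proof.** Any sequence of solutions is perturbed approximating. Hence stable well-posedness in the generalized sense makes the solution set compact, and so bounded.

Conversely, let the solution set be bounded and let $\{x_n\}$ be perturbed approximating. Its subsequences are perturbed approximating as well.

Suppose that $\{x_n\}$ is unbounded. We may assume $\|x_n\|\to\infty$. Put $u_n=(x_n-\bar x)/\|x_n-\bar x\|$. For each $R>0$, Lemma 3.1 applies to $w_n=\bar x+Ru_n$ for large $n$. First take $R=1$.

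* In case (i), Lemma 3.1(a) and Theorem 2.1 give a subsequence of $\{u_n\}$ converging in norm to a unit vector $u$.
* In case (ii), a subsequence converges weakly to some $u$. If $u=0$, then Lemma 3.1(b) and (S) at $\bar x$ would force $u_n\to0$ along this subsequence, which is impossible.

In both cases $u_n\rightharpoonup u\ne0$ along a subsequence. By Lemma 3.1(c), $\bar x+Ru$ is a solution for every $R>0$, a contradiction.

Thus $\{x_n\}$ is bounded, and Lemma 3.1 applies with $t_n=1$. In case (i), part (a) and Theorem 2.1 give a norm convergent subsequence, whose limit is a solution by part (c). In case (ii), a subsequence converges weakly to a solution $w$. Apply part (b) with $w$ in place of $\bar x$. By (S) at $w$, this subsequence converges in norm. This proves the first assertion.

If $\bar x$ is the only solution, then every subsequence of $\{x_n\}$ has a further subsequence converging to $\bar x$. So $x_n\to\bar x$, and the problem is stably well-posed. By Lemma 1.6 it is well-posed in the other three senses. Each of the four notions includes uniqueness by definition. $\square$

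Case (ii) is the customary use of condition (S). It is included because Theorem 4.3 will supply its converse. In case (i), $f$ needs no property beyond monotonicity and hemicontinuity.

In reflexive spaces the theorem also yields solvability of nearby problems.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, let $X$ be reflexive and $\operatorname{Sol}(\Omega,f)$ bounded. Let $(\Omega_n,f_n)\to(\Omega,f)$ with each $f_n$ hemicontinuous. Then $IVI(\Omega_n,f_n)$ is solvable for all large $n$, and*
$$e\big(\operatorname{Sol}(\Omega_n,f_n),\operatorname{Sol}(\Omega,f)\big)\to0 .$$

**Proof.** There is an integer $k$ such that all solutions of $IVI(\Omega_n,f_n+\lambda J)$ with $n\ge k$ and $0<\lambda\le1/k$ have norm at most $k$. Otherwise we would obtain a perturbed approximating sequence whose norms tend to infinity, contrary to Theorem 3.2. By Lemma 1.9, $IVI(\Omega_n,f_n)$ is solvable for $n\ge k$.

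Solutions chosen along any subsequence of these problems form a perturbed approximating sequence. So the last assertion also follows from Theorem 3.2. $\square$

## 4. Necessity of the Conditions

In this section we prove converses to both cases of Theorem 3.2. The constructions must keep the solution unique while meeting the constraint $f(x_n)\in\Omega$ exactly.

**Lemma 4.1.** *Let $X$ be separable or reflexive, and suppose that $\Omega$ is not asymptotically smooth at $y\in\Omega$. Then there is a monotone hemicontinuous $f$, the Gâteaux derivative of a continuous convex function, with these properties:*

(a) *$IVI(\Omega,f)$ has exactly one solution $\bar x$, and $f(\bar x)=y$;*

(b) *some bounded LP approximating sequence has no norm convergent subsequence;*

(c) *if $\Omega$ is not an affine subspace, this sequence is approximating.*

*If $X$ is a Hilbert space, $f$ can be taken Lipschitz continuous.*

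**Proof.** Assume $y=0$, and give $X$ a norm as in (F2). Write $g=g_0$ and $N=\{x:g(x)=0\}$. This is a closed convex cone. By Theorem 2.1 there is a bounded sequence $\{u_n\}$, without norm convergent subsequences, such that $g(u_n)\to0$.

*Step 1. There exist $c\in X^*$ and $v\in X$ with $g(v)<\infty$ and $\langle c,v\rangle=1$, such that $c\in\Omega$ if $\Omega$ is not a subspace, and $\pm v\in N$ if it is.*

If $\Omega$ is a subspace, then $g$ is the indicator function of the subspace $N$. This subspace contains $u_n$ for large $n$, so it is nonzero. Take $v\in N\setminus\{0\}$ and any $c$ with $\langle c,v\rangle=1$.

Now let $\Omega$ not be a subspace. Suppose that $\langle c,v\rangle\le0$ for all $c\in\Omega$ and all $v\in\operatorname{dom}g$. Then $v\in\operatorname{dom}g$ implies $g(-v)=0$, and the same implication applied to $-v$ gives $g(v)=0$. So $\operatorname{dom}g$ is a subspace on which $g$ vanishes. By (2), $\Omega$ is its annihilator, a contradiction. Hence $\langle c,v\rangle>0$ for some $c\in\Omega$ and $v\in\operatorname{dom}g$, and we rescale $v$.

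*Step 2. Choice of the solution.* Passing to a subsequence, we may assume that $\langle c,u_n\rangle\to\beta$, and that $\{u_n\}$ either converges weakly or has no weakly convergent subsequence. We define $\bar x\in N$ and $\kappa\in\{0,1\}$ as follows.

* If $\{u_n\}$ converges weakly, let $\bar x$ be its limit and let $\kappa=1$. Then $\bar x\in N$ by lower semicontinuity, and $\langle c,\bar x\rangle=\beta$.
* If it does not, but $c$ takes the value $\beta$ on $N$, choose $\bar x\in N$ with $\langle c,\bar x\rangle=\beta$ and let $\kappa=1$.
* Otherwise let $\bar x=0$ and $\kappa=0$.

In the third case $\beta v\notin N$, so $\Omega$ is not a subspace and $c\in\Omega$. Hence $-\langle c,\cdot\rangle\le g$, which shows that $\beta\ge0$ and that $c\ge0$ on $N$. Since $c$ omits the value $\beta$ on the cone $N$, it follows that $\beta>0$ and that $c$ vanishes on $N$.

Put
$$x_n=u_n+\Big(|\langle c,u_n\rangle-\beta|+\frac1n\Big)v,\qquad b_n=x_n-\bar x,\qquad\tau_n=\langle c,b_n\rangle .$$
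In all three cases,
$$x_n-u_n\to0,\qquad g(x_n)\to0,\qquad\tau_n>0,\qquad\kappa\tau_n\to0. \tag{9}$$

*Step 3. Construction of $f$.* The vectors $b_n$ are nonzero and have no norm convergent subsequence, so $\inf_n\|b_n\|>0$. They either converge weakly to $0$ or have no weakly convergent subsequence. By (F3) and the Eberlein–Šmulian theorem, we may pass to a subsequence for which $\{b_n\}$ is basic.

Let $D-\bar x$ be the closed convex cone generated by the $b_n$. The coordinate functionals of a basic sequence are continuous. Hence each $x\in D$ has the form $\bar x+\sum_n\lambda_nb_n$ with all $\lambda_n\ge0$. Since $\tau_n>0$,
$$x\in D,\quad\langle c,x-\bar x\rangle=0\quad\Longrightarrow\quad x=\bar x. \tag{10}$$
Define
$$\Phi(x)=\frac12d(x,D)^2+\frac\kappa2\langle c,x-\bar x\rangle^2,\qquad f=\Phi' .$$
By (F2), $f$ is well defined, and by convexity it is monotone and hemicontinuous. In a Hilbert space with its own norm, $f(x)=x-P_Dx+\kappa\langle c,x-\bar x\rangle c$, where $P_D$ is the metric projection. This mapping is Lipschitz continuous.

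*Step 4. Verification.* Since $f(\bar x)=0$ and $\bar x\in N$, the point $\bar x$ is a solution. Let $x$ be any solution. By Lemma 1.7, $x\in N$ and
$$\Phi(x)=\Phi(x)-\Phi(\bar x)\le\langle f(x),x-\bar x\rangle=0 .$$
So $x\in D$. Also $\langle c,x-\bar x\rangle=0$: for $\kappa=1$ because $\Phi(x)=0$, and for $\kappa=0$ because $c$ vanishes on $N$. By (10), $x=\bar x$. This proves (a).

Since $x_n\in D$, we have $f(x_n)=\kappa\tau_nc$. By (9), $f(x_n)\to0\in\Omega$ and
$$\sup_{z\in\Omega}\langle f(x_n)-z,x_n\rangle=\kappa\tau_n\langle c,x_n\rangle+g(x_n)\to0 .$$
This proves (b). If $\Omega$ is not a subspace, it contains the segment $[0,c]$, and hence $f(x_n)$ for large $n$. Discarding finitely many terms gives (c). $\square$

**Theorem 4.2.** *Let $X$ be separable or reflexive. The following are equivalent:*

(a) *for every monotone hemicontinuous $f:X\to X^*$, $IVI(\Omega,f)$ is well-posed if and only if it has a unique solution;*

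(b) *$\Omega$ is asymptotically smooth or is an affine subspace.*

*If "well-posed" is replaced by "LP well-posed" or by "stably well-posed", then* (a) *holds if and only if $\Omega$ is asymptotically smooth.*

**Proof.** If $\Omega$ is asymptotically smooth, all three forms of (a) follow from Theorem 3.2.

Let $\Omega$ be an affine subspace and let $\{x_n\}$ be approximating. The affine function $z\mapsto\langle f(x_n)-z,x_n\rangle$ is bounded above on $\Omega$ and vanishes at $f(x_n)\in\Omega$. So it vanishes on $\Omega$. Thus every $x_n$ is a solution, and (a) holds.

The converse statements follow from Lemmas 4.1 and 1.6. $\square$

We now fix the mapping and let the set vary.

**Theorem 4.3.** *Let $X$ be reflexive and let $f:X\to X^*$ be monotone and hemicontinuous. The following are equivalent:*

(a) *for every nonempty closed convex $\Omega\subset X^*$, $IVI(\Omega,f)$ is well-posed if and only if it has a unique solution;*

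(b) *the same statement holds with "stably well-posed";*

(c) *$f$ satisfies (S) at every point at which it is radially injective.*

*In particular, an injective $f$ has property* (a) *if and only if it satisfies (S) everywhere.*

**Proof.** If $\bar x$ is a solution and $f(t\bar x)=f(\bar x)$ with $t\ge0$, then $t\bar x$ is also a solution. So $f$ is radially injective at a unique solution, and Theorem 3.2 gives (c)⇒(b). Lemma 1.6 gives (b)⇒(a).

To prove (a)⇒(c), suppose that $f$ is radially injective at $\bar x$ but fails (S) there. We may assume $f(\bar x)=0$. There is a sequence $a_n\rightharpoonup\bar x$ with
$$\inf_n\|a_n-\bar x\|>0,\qquad\langle f(a_n),a_n-\bar x\rangle\to0 .$$
By (4), $\{f(a_n)\}$ is bounded. By Lemma 1.8(b), all its weak subsequential limits equal $f(\bar x)$. Hence $f(a_n)\rightharpoonup0$ and $\langle f(a_n),a_n\rangle\to0$.

*Step 1. There is a sequence $\{x_k\}$ such that $u_k=x_k-\bar x$ and $y_k=f(x_k)$ satisfy*
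$$u_k\rightharpoonup0,\qquad\liminf_k\|u_k\|>0,\qquad y_k\rightharpoonup0,\qquad\langle y_k,u_k\rangle\to0, \tag{11}$$
*and such that $\langle y_k,\bar x\rangle>0$ for all $k$ if $\bar x\ne0$.*

If $\bar x=0$, take $x_k=a_k$. Let $\bar x\ne0$, give $X$ a norm as in (F2), and fix $\tau>0$. Apply Lemma 1.9 to the set $\{f(a_n)\}$ and the mapping $f(a_n+\tau\bar x+\cdot)$. We obtain $d_n\in X$ such that
$$f(b_n)+Jd_n=f(a_n),\qquad\text{where } b_n=a_n+\tau\bar x+d_n .$$
Monotonicity between $a_n$ and $b_n$ gives $\|d_n\|^2\le-\tau\langle Jd_n,\bar x\rangle$. Consequently
$$\|d_n\|\le\tau\|\bar x\|,\qquad\langle f(b_n),\bar x\rangle\ge\langle f(a_n),\bar x\rangle+\|d_n\|^2/\tau. \tag{12}$$

Suppose that $d_n\to0$ along a subsequence. Along it, $b_n\rightharpoonup(1+\tau)\bar x$, $f(b_n)\rightharpoonup0$ and $\langle f(b_n),b_n\rangle\to0$. Lemma 1.8(b) then gives $f((1+\tau)\bar x)=0$, contrary to radial injectivity. So $\liminf_n\|d_n\|>0$, and by (12), $\langle f(b_n),\bar x\rangle>0$ for all large $n$.

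Now take $\tau=1/k$, choose such an index $n_k>n_{k-1}$, and let $x_k$ be the corresponding point $b_{n_k}$. By (12),
$$\|x_k-a_{n_k}\|\le2\|\bar x\|/k,\qquad\|f(x_k)-f(a_{n_k})\|\le\|\bar x\|/k .$$
This gives (11).

*Step 2. Construction of $\Omega$.* Both $\{u_k\}$ and $\{y_k\}$ are weakly null. By choosing a subsequence inductively, we can arrange that $|\langle y_j,u_k\rangle|\le1/\max\{j,k\}$ for $j\ne k$. Together with (11), this gives
$$\sup_j|\langle y_j,u_k\rangle|\to0\quad\text{as }k\to\infty. \tag{13}$$
Let
$$Q=\Big\{\sum_j\lambda_jy_j:\ \lambda_j\ge0,\ \sum_j\lambda_j\le1\Big\}.$$
This convex set is weak\* compact. Indeed, it is the image of a weak\* compact subset of $\ell_1$ under the adjoint of the operator $x\mapsto(\langle y_j,x\rangle)_j$ from $X$ to $c_0$.

Let $Z$ be the closed linear span of the $u_k$. Since $Z$ is separable, some sequence $\{\xi_i\}\subset B$ separates its points. Then
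$$q(x)=d(x,Z)+\sum_i2^{-i}|\langle\xi_i,x\rangle|$$
is a continuous norm on $X$, and $q(u_k)\to0$. Choose $\ell\in X^*$ with $\langle\ell,\bar x\rangle=1$ if $\bar x\ne0$, and let $\ell=0$ if $\bar x=0$. Define
$$p(x)=\big(\langle\ell,x\rangle^2+q(x-\langle\ell,x\rangle\bar x)^2\big)^{1/2},\qquad K=\{\ell-\xi:\ \xi\in X^*,\ \xi\le p\},\qquad\Omega=Q+K .$$
Here $p$ is a continuous norm with $\ell\le p$ and $p(u_k)\to0$. The set $K$ is convex and weak\* compact, and $0\in K$. So $\Omega$ is convex and weak\* compact, and it contains $0$ and every $y_k$. By the Hahn–Banach theorem,
$$g_0(x)=\max\Big\{0,\sup_j\langle-y_j,x\rangle\Big\}+p(x)-\langle\ell,x\rangle. \tag{14}$$
In particular $g_0(\bar x)=0$, so $\bar x$ solves $IVI(\Omega,f)$.

*Step 3. The solution is unique.* Let $x$ be a solution. By Lemma 1.7, $g_0(x)=0$ and $\langle f(x),\bar x\rangle=0$. By (14), $p(x)=\langle\ell,x\rangle$, which forces $x=t\bar x$ with $t\ge0$. This settles the case $\bar x=0$.

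Let $\bar x\ne0$, and write $f(x)=\sum_j\lambda_jy_j+\ell-\xi$ according to the definition of $\Omega$. We have $\langle y_j,\bar x\rangle>0$ and $\langle\xi,\bar x\rangle\le p(\bar x)=1$. So $\langle f(x),\bar x\rangle=0$ implies that all $\lambda_j$ vanish and that $\langle\xi,\bar x\rangle=1$. For $w\in\ker\ell$ and real $s$,
$$1+s\langle\xi,w\rangle\le p(\bar x+sw)=\big(1+s^2q(w)^2\big)^{1/2}.$$
Letting $s\to0$ from both sides gives $\langle\xi,w\rangle=0$. Hence $\xi=\ell$, and $f(t\bar x)=0=f(\bar x)$. By radial injectivity, $x=\bar x$.

*Step 4. The problem is not well-posed.* We have $f(x_k)=y_k\in\Omega$. By sublinearity, (11), (13) and (14),
$$\sup_{z\in\Omega}\langle y_k-z,x_k\rangle=\langle y_k,x_k\rangle+g_0(x_k)\le\langle y_k,x_k\rangle+g_0(u_k)\to0 .$$
So $\{x_k\}$ is approximating. By (11) it does not converge to $\bar x$, and (a) fails. $\square$

The next example shows that condition (c) is strictly weaker than (S) at every point.

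**Example 4.4.** Let $D$ be a closed ball with center $a$ and positive radius in an infinite-dimensional Hilbert space, and let $f=I-P_D$. At interior points of $D$ the mapping is locally zero, so (S) fails. Among these points, $f$ is radially injective only at the origin, if the origin is one of them.

At any point $x\notin\operatorname{int}D$, (S) holds. Indeed, for a sequence as in Definition 1.2, the firm nonexpansiveness of $f$ gives $f(x_n)\to f(x)$. Hence $d(x_n,D)\to d(x,D)$ and $\limsup_n\|x_n-a\|\le\|x-a\|$, so $x_n\to x$.

By Theorem 4.3, uniqueness implies well-posedness for every $\Omega$ exactly when $0\notin\operatorname{int}D$.

## 5. Links with the Geometry of Banach Spaces

In this section $\Omega$ is a ball of $X^*$. Recall that $X$ has the *Kadec–Klee property* iff $u_n\rightharpoonup u$ and $\|u_n\|\to\|u\|$ imply $u_n\to u$.

**Theorem 5.1.** *The ball $B$ is asymptotically smooth if and only if $X$ is reflexive and has the Kadec–Klee property. If $X$ is separable or reflexive, this holds if and only if $IVI(B,f)$ is well-posed for every monotone hemicontinuous $f$ for which it has a unique solution.*

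**Proof.** We may assume $X\ne\{0\}$. Here $g_y(x)=\langle y,x\rangle+\|x\|$. By Theorem 2.1, the first assertion reduces to the classical description of the Efimov–Stechkin property [15], whose proof we recall.

Suppose that Theorem 2.1(c) holds at every $y\in B$. Applying it to maximizing sequences shows that every functional attains its norm. So $X$ is reflexive by James' theorem [10]. If $u_n\rightharpoonup u$ and $\|u_n\|\to\|u\|$, choose $y\in B$ with $\langle y,u\rangle=-\|u\|$. Then $g_y(u_n)\to0$, so every subsequence of $\{u_n\}$ has a norm convergent subsequence. Hence $u_n\to u$.

Conversely, let $X$ be reflexive with the Kadec–Klee property, and let $\{u_n\}$ be bounded with $g_y(u_n)\to0$. Along a subsequence $u_n\rightharpoonup u$, and $g_y(u)=0$. Along it, $\|u_n\|\to-\langle y,u\rangle=\|u\|$, so $u_n\to u$.

Since $B$ is not an affine subspace, the second assertion follows from Theorem 4.2. $\square$

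If $X$ is also strictly convex, the uniqueness assumption is automatic for most radii.

**Theorem 5.2.** *Let $X$ be reflexive and strictly convex, with the Kadec–Klee property; for instance, a Hilbert space or $L^p$ with $1<p<\infty$. Let $f$ be monotone and hemicontinuous, and put $r_0=\inf_x\|f(x)\|$. Then $IVI(rB,f)$ is solvable for every $r>r_0$, and it is stably well-posed for all but countably many $r>r_0$.*

**Proof.** For any mapping $T$, a solution $x$ of $IVI(rB,T)$ satisfies $\|Tx\|\le r$ and $\langle Tx,x\rangle=-r\|x\|$. Hence
$$\langle Tx,x-v\rangle\le r(\|v\|-\|x\|),\qquad\forall v\in X. \tag{15}$$
Let $r>r_0$ and fix $v$ with $\|f(v)\|<r$. For $T=f+\lambda J$, monotonicity and (15) give
$$(r-\|Tv\|)\|x\|\le(r+\|Tv\|)\|v\| .$$
This bounds the solutions uniformly for small $\lambda$. By Lemma 1.9, $IVI(rB,f)$ is solvable.

Let $r_0<r<r'$, and let $x$ and $x'$ be solutions for $r$ and $r'$, respectively. By (15),
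$$0\le\langle f(x)-f(x'),x-x'\rangle\le(r'-r)(\|x\|-\|x'\|).$$
So the open intervals between the infimum and the supremum of the norm on $\operatorname{Sol}(rB,f)$ are pairwise disjoint. Therefore the norm is constant on $\operatorname{Sol}(rB,f)$ for all but countably many $r$.

For such an $r$, let $\bar x$ and $x$ be solutions and put $y=f(\bar x)$. By Lemma 1.7, $\langle y,x+\bar x\rangle=-r(\|x\|+\|\bar x\|)$. Since $\|y\|\le r$, we get $\|x+\bar x\|=\|x\|+\|\bar x\|$. As $\|x\|=\|\bar x\|$, strict convexity gives $x=\bar x$. By Theorem 5.1 and scaling, $rB$ is asymptotically smooth, and Theorem 3.2 completes the proof. $\square$
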